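# Robust stabilization of fractional-order linear systems with nonlinear uncertain parameters: A short proof of a corrected LMI condition

Claude

*Autonomous unpublished manuscript*

**Abstract: This paper revisits the linear matrix inequality (LMI) conditions of Badri, Sojoodi and Zavvari for fixed-order dynamic output feedback stabilization of uncertain systems of fractional order $0<\alpha<2$. Their two theorems are false as printed, for two independent reasons. The controller formula needs a compatibility condition involving the output matrix, and one term of their estimate is missing from the LMI. With the condition added and the term restored, both theorems follow from a single identity, obtained by evaluating the LMI on a vector built from a closed-loop eigenvector. The proof covers all $0<\alpha<2$, all controller orders and the whole original uncertainty set, and it quotes only the classical eigenvalue test for stability. Under the same compatibility condition, the original LMI is shown to be valid for a modified uncertainty bound. Exact counterexamples show that neither correction can be omitted.**

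**Keywords: Fractional-order system, nonlinear uncertain parameters, linear matrix inequality (LMI), dynamic output feedback, counterexample.**

## 1. Introduction

When the leading coefficient of a linear model is uncertain, passing to state-space form produces a product of two uncertain matrices. Xu and Darouach (1998) studied this nonlinear uncertainty for integer-order systems. LMI conditions for fractional-order systems of this kind were given in (Xing and Lu, 2009) and (N'Doye et al., 2015). Dynamic output feedback of a prescribed order was considered in (Badri et al., 2019), called the source paper below. Its main result consists of its Theorem 1, for $0<\alpha<1$, and its Theorem 2, for $1\le\alpha<2$.

The source paper argues separately in the two ranges. It starts from the LMI stability criteria of (Farges et al., 2010) and (Sabatier et al., 2010). Each argument then uses three matrix Young inequalities, a bound on $(A+\Delta_A)^T(A+\Delta_A)$, monotonicity of the matrix inverse, and a Schur complement. I know of no other proof of these theorems, and of no published correction.

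The printed statements cannot be proved, because they are false. First, their LMIs do not contain the output matrix, and they can be feasible for a plant that no output feedback stabilizes. Second, the term $\varepsilon_1^{-1}I$ in inequality (23) of the source paper is lost in its inequalities (24) and (33). This makes the conclusion fail even when the whole pseudo-state is measured.

This paper proves the statement that results from repairing these two steps. The controller formula, the uncertainty set and the ranges of the fractional order and controller order are unchanged. One identity replaces the chain of matrix estimates in both ranges of $\alpha$. The proof uses none of the four lemmas of the source paper and no Schur complement.

The ingredients are classical. Testing a Lyapunov inequality on an eigenvector is the usual sufficiency argument for pole location (Chilali and Gahinet, 1996). Evaluating an LMI on the signals generated by the uncertainty is the elementary direction of the S-procedure (Boyd et al., 1994). The matrices $Q$ and $\Theta$ below, and the description of the stability sector by two rotated half-planes, come from (Farges et al., 2010; Sabatier et al., 2010). The contribution here is their combination into a short proof, together with the corrections and counterexamples.

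Section 2 states the problem. Section 3 contains the corrected results and their proofs. Section 4 gives two counterexamples and a feasible design, and Section 5 concludes.

**Notations**: $M^T$, $\bar M$, $M^*$ and $M^\dagger$ are the transpose, conjugate, conjugate transpose and Moore–Penrose inverse of $M$. We write $Sym(M)=M+M^*$, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean or spectral norm. A block $*$ is determined by symmetry, and $col(\cdot)$ stacks vectors. Arguments of complex numbers lie in $(-\pi,\pi]$.

## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative of order $0<\alpha<2$. The plant is

$$
D^\alpha x=(I+\Delta_I)\big[(A+\Delta_A)x+Bu\big],\qquad y=Cx,\tag{1}
$$

where $x\in\mathbb R^n$ and all matrices are real and constant. The unknown matrices satisfy

$$
\Delta_I\Delta_I^T\le H,\qquad \Delta_A\Delta_A^T\le G,\tag{2}
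$$

for known real symmetric matrices $H,G\ge0$. This includes the parametric model of the source paper, in which $\Delta_I=\sum_{j=1}^p m_jM_j$ and $\Delta_A=\sum_{j=1}^q n_jN_j$ with $|m_j|\le\hat m$ and $|n_j|\le\hat n$. There the Cauchy–Schwarz inequality gives (2) with $H=p\hat m^2\sum M_jM_j^T$ and $G=q\hat n^2\sum N_jN_j^T$.

A controller of prescribed order $n_c\ge0$ has the form

$$
D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy.
$$

With $x_{Cl}=col(x,x_C)$, the closed loop is

$$
D^\alpha x_{Cl}=\tilde A_{Cl}x_{Cl},\qquad
\tilde A_{Cl}=\begin{bmatrix}(I+\Delta_I)(A+\Delta_A+BD_CC)&(I+\Delta_I)BC_C\\ B_CC&A_C\end{bmatrix}.\tag{3}
$$

The only stability result we quote is the eigenvalue test, on which the two LMI criteria used in the source paper are themselves based.

**Lemma 1** (Matignon, 1998; for $1<\alpha<2$ see also Zhang and Li, 2011): Let $0<\alpha<2$ and let $M$ be a real square matrix. The system $D^\alpha x=Mx$ is asymptotically stable if and only if every eigenvalue $\lambda$ of $M$ is nonzero and satisfies $|\arg\lambda|>\alpha\pi/2$.

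## 3. Main results

The decision variables are those of the source paper:

- a Hermitian matrix $P=diag(P_S,P_C)>0$, with blocks of sizes $n$ and $n_c$, required to be real when $\alpha\ge1$;
- real matrices $T_1,\dots,T_4$;
- positive scalars $\eta_1,\eta_3,\varepsilon_1$.

Put $\varphi=|1-\alpha|\pi/2\in[0,\pi/2)$ and $r=e^{i\varphi}$, and define

$$
\begin{array}{llll}
Q=rP+\bar r\bar P,& d=1,&\Theta=1,&\text{if }0<\alpha<1,\\[4pt]
Q=P,& d=2,&\Theta=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix},&\text{if }1\le\alpha<2.
\end{array}
$$

In both cases $Q=diag(Q_S,Q_C)$ is real. It is invertible because $\operatorname{Re}(v^*Qv)>0$ for $v\ne0$. Set

$$
W=\begin{bmatrix}AQ_S+BT_4&BT_3\\T_2&T_1\end{bmatrix},\qquad
U=\begin{bmatrix}Q_S&0\end{bmatrix},\qquad
V=\begin{bmatrix}BT_4&BT_3\end{bmatrix},
$$

$$
\Sigma=Sym(\Theta\otimes W)+I_d\otimes diag\big(\eta_1G+(1+\eta_3)H,\ 0\big),
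$$

$$
\mathcal L=\begin{bmatrix}
\Sigma&I_d\otimes U^T&I_d\otimes(AU)^T&I_d\otimes V^T&I_d\otimes U^T\\
*&-\eta_1I&0&0&0\\
*&*&I_d\otimes(\varepsilon_1G-I)&0&0\\
*&*&*&-\eta_3I&0\\
*&*&*&*&-\varepsilon_1I
\end{bmatrix}.\tag{4}
$$

Let $\mathcal L_0$ consist of the first four block rows and columns of $\mathcal L$. It corresponds to the LMIs of the source paper, as detailed in Remark 1. The fifth block row and column restore the lost term.

**Theorem 1**: Let $0<\alpha<2$ and $n_c\ge 0$. Suppose that the decision variables satisfy $\mathcal L<0$ and

$$
T_jQ_S^{-1}(I-C^\dagger C)=0,\qquad j=2,4.\tag{5}
$$

Then the controller

$$
A_C=T_1Q_C^{-1},\quad B_C=T_2Q_S^{-1}C^\dagger,\quad C_C=T_3Q_C^{-1},\quad D_C=T_4Q_S^{-1}C^\dagger\tag{6}
$$

makes (3) asymptotically stable for all $\Delta_I,\Delta_A$ satisfying (2).

**Proof**: Let $v^*\tilde A_{Cl}=\lambda v^*$ with $v\neq0$. Let $w$ consist of the first $n$ entries of $v$, and put

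$$
a=\Delta_A^Tw,\qquad b=\Delta_I^Tw,\qquad c=\Delta_A^Tb.
$$

By (5) and (6), $B_CCQ_S=T_2$ and $D_CCQ_S=T_4$. Multiplying out (3) therefore gives

$$
\lambda\,v^*Qv=v^*\tilde A_{Cl}Qv=v^*Wv+a^*Uv+b^*AUv+b^*Vv+c^*Uv.\tag{7}
$$

Let $\mu$ be any eigenvalue of $\Theta$, so that $|\mu|=1$, and let $z$ be a corresponding unit eigenvector. Evaluate $\mathcal L$ on the nonzero vector

$$
\xi=col(\mu z\otimes v,\ z\otimes a,\ z\otimes b,\ z\otimes b,\ z\otimes c).
$$

The term $Sym(\Theta\otimes W)$ and the off-diagonal blocks together contribute twice the real part of $\mu$ times the right side of (7). Adding the remaining diagonal terms, we obtain

$$
\begin{aligned}
\xi^*\mathcal L\xi={}&2\operatorname{Re}(\mu\lambda\,v^*Qv)+\eta_1\big(w^*Gw-\|a\|^2\big)\\
&+(1+\eta_3)\big(w^*Hw-\|b\|^2\big)+\varepsilon_1\big(b^*Gb-\|c\|^2\big).
\end{aligned}\tag{8}
$$

The left side is negative, and the three differences are nonnegative by (2). Hence

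$$
\operatorname{Re}(\mu\lambda\,v^*Qv)<0.\tag{9}
$$

In particular, $\lambda\neq0$. Suppose that $|\arg\lambda|\le\alpha\pi/2$.

If $\alpha<1$, then $|\arg\lambda|\le\pi/2-\varphi$, so both $r\lambda$ and $\bar r\lambda$ have nonnegative real part. Here $\mu=1$, and $\lambda v^*Qv=(v^*Pv)\,r\lambda+(v^*\bar Pv)\,\bar r\lambda$ is a positive combination of these two numbers. This contradicts (9).

If $\alpha\ge1$, then $|\arg\lambda|\le\pi/2+\varphi$, so at least one of $r\lambda$ and $\bar r\lambda$ has nonnegative real part. Here $v^*Qv>0$, and $\mu$ may be either $r$ or $\bar r$. This again contradicts (9).

Thus $|\arg\lambda|>\alpha\pi/2$, and Lemma 1 applies. ■

Alternatively, one can keep the original LMI and change what $G$ is required to bound.

**Theorem 2**: Let $0<\alpha<2$ and $n_c\ge0$. Suppose that the decision variables satisfy $\mathcal L_0<0$ and (5). Then the controller (6) makes (3) asymptotically stable whenever

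$$
\Delta_I\Delta_I^T\le H,\qquad (I+\Delta_I)\Delta_A\Delta_A^T(I+\Delta_I)^T\le G.\tag{10}
$$

In particular, this holds whenever (2) is satisfied and $\Delta_I\Delta_A=0$.

**Proof**: In the preceding proof, use $\xi_0=col(\mu z\otimes v,\ z\otimes(a+c),\ z\otimes b,\ z\otimes b)$. By (7),

$$
\begin{aligned}
\xi_0^*\mathcal L_0\xi_0={}&2\operatorname{Re}(\mu\lambda\,v^*Qv)+\eta_1\big(w^*Gw-\|a+c\|^2\big)\\
&+(1+\eta_3)\big(w^*Hw-\|b\|^2\big)+\varepsilon_1b^*Gb.
\end{aligned}
$$

Since $a+c=\Delta_A^T(I+\Delta_I)^Tw$, the last three terms are nonnegative by (10). This gives (9), and the rest is unchanged. ■

Condition (5) is not linear in the decision variables. It can be enforced linearly by the device of Crusius and Trofino (1999).

**Corollary 1**: In Theorems 1 and 2, condition (5) may be omitted if $C$ has full column rank. For arbitrary $C$, it may be replaced by the stronger linear constraints

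$$
T_2\Pi=0,\qquad T_4\Pi=0,\qquad CQ_S\Pi=0,\qquad\text{where }\Pi=I-C^\dagger C.
$$

**Proof**: The matrix $\Pi$ is the orthogonal projector onto $\ker C$, and it vanishes if $C$ has full column rank. In general, the third constraint says that $Q_S$ maps $\ker C$ into itself. Then so does $Q_S^{-1}$. Since $T_2$ and $T_4$ vanish on $\ker C$, condition (5) follows. ■

**Remark 1**: Apart from zero padding, the LMIs (18) and (28) of the source paper are $\mathcal L_0<0$ with the wider matrix $Q^T$ in place of $U^T$ in the second block column. They contain $\mathcal L_0$ as a principal submatrix, so they imply $\mathcal L_0<0$, and they coincide with it for $n_c=0$. This comparison corrects the following misprints.

- The products $T_j^TB$ are read as $T_j^TB^T$, as the dimensions require.
- In formula (29) of that paper, $\Sigma_{11}$ is read as $Sym(\Theta\otimes W)$, in agreement with its (31). The second $\Sigma_{13}$ is read as $\Sigma_{14}$, and $g$ as $G$.
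- The identically zero rows and columns created by padding $\Sigma_{33}$ are deleted, since they would make a strict inequality impossible.

**Remark 2**: The two corrections are what the argument of the source paper requires. That argument substitutes $T_2=B_CCQ_S$ and $T_4=D_CCQ_S$. These equations can be solved for $B_C,D_C$ if and only if (5) holds: necessity follows from $C\Pi=0$, and sufficiency from (6). Moreover, by a Schur complement, $\mathcal L<0$ is equivalent to $I-\varepsilon_1G>0$ together with

$$
\Sigma+I_d\otimes\Big[(\eta_1^{-1}+\varepsilon_1^{-1})U^TU+(AU)^T(I-\varepsilon_1G)^{-1}AU+\eta_3^{-1}V^TV\Big]<0.\tag{11}
$$

The left side is the bound that the estimates of the source paper give when its inequality (23) is used in full. The shorter proof therefore adds no conservatism. The condition $\mathcal L_0<0$ is obtained by deleting $\varepsilon_1^{-1}$ from (11).

## 4. Numerical examples

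All three examples can be checked by hand. Write $\sigma=1$ for $\alpha<1$ and $\sigma=\cos\varphi$ for $\alpha\ge1$, so that $Sym(\Theta)=2\sigma I_d$. Every positive multiple of $I$ is an admissible $Q_S$, obtained by taking $P_S$ to be a positive multiple of $I$.

We take $n_c=0$. The counterexamples extend to any controller order by choosing $Q_C=I$, $T_2=0$, $T_3=0$ and $T_1=-\kappa I$. The controller part of the LMI then decouples and is negative definite for large $\kappa$. This is also true for the wider form in Remark 1.

### 4.1. Example 1: condition (5) cannot be omitted

Let $0<\alpha<2$, $A=B=I_2$, $C=\begin{bmatrix}1&0\end{bmatrix}$ and $G=H=0$. Choose

$$
Q_S=I,\qquad T_4=-kI,\qquad k=1+1/\sigma,\qquad \eta_1=\eta_3=\varepsilon_1=\eta>2+k^2.
$$

The left side of (11) equals

$$
\Big(2\sigma(1-k)+1+\frac{2+k^2}{\eta}\Big)I=\Big(-1+\frac{2+k^2}{\eta}\Big)I<0.
$$

Thus $\mathcal L<0$, and hence $\mathcal L_0<0$. However, for every controller of every order, the vector with $x=col(0,1)$ and $x_C=0$ is an eigenvector of $\tilde A_{Cl}$ with eigenvalue $1$. The printed result therefore fails for every $0<\alpha<2$.

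### 4.2. Example 2: the fifth block cannot be omitted

This example has $n=4$ and $B=C=I$, so (5) holds. To shorten the arithmetic, a complex $2\times2$ matrix $Z=X+iY$ stands for the real matrix

$$
\mathcal R(Z)=\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}.
$$

The map $\mathcal R$ preserves sums and products, and $\mathcal R(Z^*)=\mathcal R(Z)^T$. Also, $\mathcal R(Z)$ is unitarily similar to $diag(Z,\bar Z)$, so definiteness and eigenvalues can be checked on $Z$.

Let $\Delta_I=m_1M_1$ and $\Delta_A=n_1N_1$ with $|m_1|,|n_1|\le1$, where

$$
A=\begin{bmatrix}-3+2i&2+2i\\2&-5-i\end{bmatrix},\quad
M_1=\frac1{18}\begin{bmatrix}3\\-2\end{bmatrix}\begin{bmatrix}-3-2i&2\end{bmatrix},\quad
N_1=\begin{bmatrix}0&0\\2/3&0\end{bmatrix}.
$$

The bounds of Section 2 are $H=M_1M_1^*$ and $G=N_1N_1^*$. Direct calculation gives

$$
36H=\begin{bmatrix}17&-34/3\\-34/3&68/9\end{bmatrix},\quad
36G=\begin{bmatrix}0&0\\0&16\end{bmatrix},\quad
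(A+6I)^*(A+6I)=\begin{bmatrix}17&12\\12&10\end{bmatrix}.
$$

First let $\alpha=1$, and take $Q_S=I/6$, $T_4=0$ and $\eta_1=1$. As $\eta_3,\varepsilon_1\to0$, the Schur complement of $\mathcal L_0$ described in Remark 2 tends to $I_2\otimes \mathcal R(S)$, where

$$
S=Sym(AQ_S)+G+H+Q_S^*Q_S+(AQ_S)^*(AQ_S).
$$

We have

$$
36S=(A+6I)^*(A+6I)-35I+36G+36H=\begin{bmatrix}-1&2/3\\2/3&-13/9\end{bmatrix}.
$$

This matrix has negative trace and determinant $1$, so $S<0$. Hence $\mathcal L_0<0$ for small positive $\eta_3$ and $\varepsilon_1$.

Formula (6) gives $D_C=0$. At $m_1=n_1=1$, the first row of the closed-loop matrix $(I+M_1)(A+N_1)$ is

$$
\frac16\begin{bmatrix}3-2i&2\end{bmatrix}\begin{bmatrix}-3+2i&2+2i\\8/3&-5-i\end{bmatrix}=\begin{bmatrix}\frac1{18}+2i&0\end{bmatrix}.
$$

Thus $\lambda_0=1/18+2i$ is an eigenvalue, and the closed loop is unstable. The same data give a counterexample for all $\alpha>1$ sufficiently close to $1$, because $\Theta$ is continuous in $\alpha$ on $[1,2)$ and the LMI is strict.

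Now let $0<\alpha<1$. Put $\gamma=\arg\lambda_0\in(0,\pi/2)$ and $\beta=(1-\alpha)\gamma\in(0,\varphi)$. Multiply $A$ and $N_1$ by $e^{-i\beta}$, and $Q_S$ by $e^{i\beta}$. This leaves $G$, $H$ and $S$ unchanged. The eigenvalue becomes $e^{-i\beta}\lambda_0$, whose argument is $\alpha\gamma\in(0,\alpha\pi/2)$, so the closed loop is again unstable.

It remains to check that the new $Q_S$ is admissible. With $J=\mathcal R(iI)$, take the $4\times4$ Hermitian matrix

$$
P_S=\frac1{12}\Big(\frac{\cos\beta}{\cos\varphi}\,I-i\,\frac{\sin\beta}{\sin\varphi}\,J\Big).
$$

It is positive definite, since $iJ$ has eigenvalues $\pm1$ and $\cos\beta/\cos\varphi>1>\sin\beta/\sin\varphi>0$. It also satisfies

$$
rP_S+\bar r\bar P_S=\tfrac16(\cos\beta\,I+\sin\beta\,J)=\mathcal R(e^{i\beta}I/6).
$$

So, even with $C=I$, the printed result fails for every $0<\alpha\le1$ and for all $\alpha>1$ sufficiently close to $1$.

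### 4.3. Example 3: a feasible design

Take the plant of Examples 1 and 2 of the source paper, but with $C=I_3$. Its data satisfy

$$
A=\begin{bmatrix}-2&0&-1\\0&3&0\\-1&-1&4\end{bmatrix},\qquad B=I_3,\qquad H\le0.18I,\qquad G\le0.72I.
$$

Let $0<\alpha\le1.25$, so that $\sigma>0.9$. Choose $Q_S=0.1I$, $T_4=-3I$, $\eta_1=0.1$, $\eta_3=6$ and $\varepsilon_1=0.5$. Then $I-\varepsilon_1G\ge0.64I$. Since $\|A\|^2\le32$, the left side of (11) is at most

$$
(1.2-5.4+0.072+1.26+0.12+0.5+1.5)I=-0.748I.
$$

By Theorem 1, the feedback $u=-30y$ stabilizes the plant for all admissible uncertainties and all $0<\alpha\le1.25$.

## 5. Conclusion

The stabilization theorems of (Badri et al., 2019) do not hold as printed. They become true for all $0<\alpha<2$ and every controller order once the compatibility condition (5) is imposed and the fifth block of (4) is included. Both then follow from the identity (8) and the eigenvalue test. Under (5), the original LMI remains valid for the uncertainty bound (10).
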